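\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the functions that are survival probabilities of a rational family of Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the survival probability of a Markovian Binary Tree can depend on a parameter. For irreducible supercritical trees with positive extinction probabilities, whose coefficients are real rational functions of $p\in(0,1)$, the possible survival probabilities are exactly the analytic algebraic functions $(0,1)\to(0,1)$ whose expansions at the two endpoints pass a finite sign test. The test is necessary for reducible trees as well. Every positive rational number $\gamma$ occurs as a critical exponent at an endpoint, and the least number of types needed is the size of the orbit of $\gamma$ under doubling modulo one. If $\gamma$ is dyadic, the test imposes no restriction. Otherwise it constrains the later terms in a way that depends on the arithmetic of $\gamma$. For instance, for rational $\beta>0$, the function $p^{1/7}(1-p^\beta/2)$ is the survival probability of such a family if and only if $\beta=1/7$ or $\beta\ge 2/7$.
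\end{abstract}

\section{Introduction}

In a Markovian Binary Tree (MBT) with $N$ types, an individual of type $i$ either dies, with probability $a_i$, or is replaced by two individuals of types $j$ and $k$, with probability $b_{ijk}$; see \cite{BKT} for background. The vector $x^\ast$ of extinction probabilities is the minimal nonnegative solution of the quadratic vector equation
\begin{equation}\label{qve}
 x=a+b(x,x),\qquad b(u,v)_i:=\sum_{j,k}b_{ijk}u_jv_k .
\end{equation}
The all-ones vector $e$ is also a solution, and $y^\ast:=e-x^\ast$ is the vector of survival probabilities. The mean matrix is $R:=b(e,\cdot)+b(\cdot,e)$. The MBT is supercritical if $\rho(R)>1$, and critical if $\rho(R)=1$.

Much of the work on \eqref{qve} concerns problems that depend on a parameter and approach criticality, so that $y^\ast$ tends to zero. Newton's method \cite{HLR} slows down in this regime, and the Perron iterations of \cite{MP,BMP} were designed for it. Their convergence analysis \cite[Theorem~4]{MP} assumes that $R$ is still irreducible at the critical value of the parameter. A fixed reducible problem can be split into irreducible ones \cite[Theorem~1]{BMP}. Neither result covers a family that is irreducible but becomes reducible in the limit, as happens when the parameter is a small rate of mutation or migration.

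Here we ask what $y^\ast$ can look like as a function of the parameter, up to and including such a limit. We call \emph{rational family} an MBT, defined for each $p\in(0,1)$, whose coefficients $a_i$, $b_{ijk}$ are rational functions of $p$ with real coefficients. A continuous-time MBT whose rates are polynomials in $p$ is an example.

Our main result, Theorem~\ref{main}, describes all the functions $f:(0,1)\to(0,1)$ that equal $y_1^\ast$ for a rational family with $R$ irreducible and $x^\ast>0$ on $(0,1)$. Inside the interval, the only constraint is that $f$ be analytic and algebraic. At each endpoint there is one more condition, which involves the exponents and the signs of finitely many terms of the Puiseux expansion of $f$. This condition is necessary for every rational family, irreducible or not.

We draw two consequences for rational families with $y_1^\ast\sim cp^\gamma$ as $p\to0$. First, $\gamma$ can be any positive rational number, and we find the exact number of types that it requires. Second, if the next term of the expansion is negative, say $y^\ast_1=cp^\gamma(1-c'p^\beta+\cdots)$ with $c'>0$, then
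\[
 \beta\ \ge\ \min_{j\ge0}\operatorname{dist}(2^j\gamma,\Z).
\]
This bound is attained whenever it is positive.

In Section~\ref{sec:classical} we review earlier results, and in Section~\ref{sec:main} we state the characterization. Necessity is proved in Sections~\ref{sec:normal} and~\ref{sec:signs}, by means of a normal form for nearly reducible equations. Sufficiency is proved in Sections~\ref{sec:schemes}--\ref{sec:jets}. Section~\ref{sec:examples} treats critical exponents and examples, and Section~\ref{sec:conc} contains final remarks.

\section{Classical results}\label{sec:classical}

If the limiting critical MBT is irreducible, then $y^\ast$ has the same order of magnitude as $\rho(R)-1$. This is the multitype form of Haldane's formula \cite{Hoppe,Athreya}, and for a rational family it gives an integer exponent. Along a chain of critical classes, each class takes a square root of the survival probability of the next one. This mechanism is known for decomposable processes \cite{FN}, in population genetics \cite{IMN}, and in worst-case examples for Newton's method \cite{EKL}. It produces dyadic exponents, that is, fractions whose denominator is a power of two. Banderier and Drmota \cite{BD} proved that only dyadic exponents occur at the dominant singularity of a power series defined by a positive polynomial system. In their setting no coefficient vanishes at the singular point. Other rational exponents occur for a different quadratic vector equation, which arises in random matrix theory \cite{KR}.

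Our question is an inverse problem of the kind solved by O'Cinneide \cite{OC} for phase-type distributions. The closest work that we know is that of Mossel and Peres \cite{MoP} on simulating an $f(p)$-coin with a $p$-coin. They characterize the functions obtained with finite automata, and show that pushdown automata yield algebraic functions, among them $\sqrt p$. We borrow from that literature the use of Bernstein expansions. The extraction of square roots by branching also appears in \cite{EY}.

Our constructions rest on the following criterion of Bini, Meini and Poloni \cite[Theorem~2]{BMP}: if $R$ is irreducible, a solution $x>0$ of \eqref{qve} is minimal if and only if $I-b(x,\cdot)-b(\cdot,x)$ is an M-matrix. We use it in the form below, whose proof follows that of \cite[Theorem~3]{BMP}.

\begin{lemma}\label{minimal}
Let $R$ be irreducible, and let $x\neq e$ be a solution of \eqref{qve} with $0<x\le e$. Then $x<e$, the matrix $I-b(x,\cdot)-b(\cdot,x)$ is nonsingular, and $x=x^\ast$.
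\end{lemma}
\begin{proof}
The vector $y=e-x$ satisfies $y=Hy$, where $H=b(\cdot,e)+b(x,\cdot)$ is irreducible. Hence $y>0$ and $\rho(H)=1$. The nonnegative matrix $b(\cdot,x)+b(x,\cdot)$ is bounded by $H$ and differs from it, so its spectral radius is less than one.
\end{proof}

\section{A characterization of survival probabilities}\label{sec:main}

A \emph{Nash function} on $(0,1)$ is a real analytic function that is algebraic over $\R(p)$; equivalently, it is analytic and semialgebraic. A semialgebraic function has a convergent Puiseux expansion in $p$ at $0$, and one in $\bar p:=1-p$ at $1$; see \cite{BCR}. The components of $y^\ast$ for a rational family are semialgebraic, by the Tarski--Seidenberg theorem. We write $\ord w$ for the smallest exponent in a series $w$, with $\ord0=\infty$, and we call $w$ positive if its leading coefficient is. All congruences between exponents are modulo one.

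Fix a positive integer $m$, and let $\Lambda=\{0,\frac1m,\frac2m,\dots\}$. For $A\subseteq\Lambda$ and $\beta\in A$, set
\[
 A_\beta:=\{\nu\in\Lambda:\ \beta+\nu\in A\}.
\]
On pairs $(\theta,A)$, with $\theta\in\frac1m\Z$ and $0\in A\subseteq\Lambda$, we consider the two moves
\begin{equation}\label{moves}
 (\theta,A)\to(2\theta,A),\qquad\qquad (\theta,A)\to(\theta+\beta,A_\beta)\quad(\beta\in A).
\end{equation}
The \emph{depth} of a sequence of moves is the sum of the numbers $\beta$ used in it. If the sequence starts from the set $A$ and has depth $\beta$, then $\beta\in A$ and the final set is $A_\beta$.

We say that $A$ is \emph{$\gamma$-closed} if every pair $(\theta,A')$ reached from $(\gamma,A)$ by zero or more moves has the following properties:
\begin{description}
 \item[(C1)] $A'+A'\subseteq A'$;
 \item[(C2)] $A'$ contains every $\nu\in\Lambda$ with $\nu\equiv\theta$ or $\nu\equiv-\theta$;
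 \item[(C3)] if $\theta$ is an integer, then $A'=\Lambda$.
\end{description}
This notion depends only on $\gamma$ modulo one. Note that each such $A'$ is then $\theta$-closed.

Consider a positive series
\begin{equation}\label{series}
 w=p^\gamma\sum_{\nu\in\Lambda}c_\nu p^\nu,\qquad c_0>0,\quad \gamma\in\tfrac1m\Z .
\end{equation}
Its \emph{relative exponents} are the $\nu$ with $c_\nu\ne0$. We call $w$ \emph{admissible} if, for every $\gamma$-closed set $A$, the smallest relative exponent outside $A$, when there is one, has a positive coefficient.

\begin{theorem}\label{main}
For a function $f:(0,1)\to(0,1)$, the following are equivalent.
\begin{enumerate}
 \item $f=y_1^\ast$ for a rational family with $R$ irreducible and $x^\ast>0$ for all $p\in(0,1)$.
 \item $f$ is real analytic, and $f=y_1^\ast$ for some rational family.
 \item $f$ is a Nash function, and its expansions at $0$ and at $1$ are admissible.
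\end{enumerate}
\end{theorem}

If $\gamma$ is dyadic, then (C3) shows that $\Lambda$ is the only $\gamma$-closed set, so every series \eqref{series} is admissible. In particular, there is no condition at an endpoint where $f$ does not tend to zero.

The implication from 1 to 2 follows from Lemma~\ref{minimal}. Indeed, near any value of $p$ the implicit function theorem continues $x^\ast$ to an analytic solution with $0<x<e$, and this solution is again minimal. The other implications need some elementary facts on closed sets.

\begin{lemma}\label{closed}
\begin{enumerate}
 \item If $A$ is $\gamma$-closed, then $A_\beta\subseteq A_{\beta'}$ for all $\beta\le\beta'$ in $A$. Moreover, $A$ contains every $\nu\in\Lambda$ with $\nu\ge\lceil\gamma\rceil-\gamma$.
 \item There is a smallest $\gamma$-closed set $B$ containing $\{\nu:c_\nu>0\}$. The series \eqref{series} is admissible if and only if $B$ contains all its relative exponents.
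 \item Admissibility does not depend on the choice of the common denominator $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $\nu\in A_\beta$, then $\nu+(\beta'-\beta)\in A_\beta$ by (C1), that is, $\nu\in A_{\beta'}$. The number $\lceil\gamma\rceil-\gamma$ lies in $A$ by (C2). We use it in the second move and apply (C3).

2. The set $\Lambda$ is $\gamma$-closed. So is any intersection of $\gamma$-closed sets, since a sequence of moves for the intersection is one for each of the sets. Hence $B$ exists. If $w$ is admissible, it has no relative exponent outside $B$, because the first one would have a negative coefficient.

Conversely, suppose that $A$ is $\gamma$-closed and that the first relative exponent $\nu\notin A$ has $c_\nu<0$. The set $A\cup\{\nu'\in\Lambda:\nu'>\nu\}$ is $\gamma$-closed: moves of depth less than $\nu$ are moves for $A$, and moves of larger depth lead to $\Lambda$. This set contains $B$ but not $\nu$.

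3. Let $\Lambda'\supseteq\Lambda$ correspond to a multiple of $m$. It is enough to show that the $\gamma$-closed subsets of $\Lambda$ are exactly the intersections with $\Lambda$ of those of $\Lambda'$. Such an intersection is clearly $\gamma$-closed. Conversely, let $A\subseteq\Lambda$ be $\gamma$-closed, and let $\beta_0$ be the least depth at which $\theta$ becomes an integer. The set $A\cup\{\nu\in\Lambda':\nu\ge\beta_0\}$ meets $\Lambda$ in $A$, by (C3). It is $\gamma$-closed in $\Lambda'$, because moves of depth less than $\beta_0$ are moves for $A$ with noninteger $\theta$, and the others lead to $\Lambda'$.
\end{proof}

Thus only the relative exponents $\nu<1$ matter, and admissibility is a finite test. To find $B$, one adds the numbers required by (C1)--(C3) until nothing changes. Each round examines at most $m^2$ combinations of a depth less than one and a residue of $\theta$.

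\section{Dealing with a reducible limit}\label{sec:normal}

When $p\to0$, the Jacobian of \eqref{qve} can become singular on many scales at once, and the coefficients of $y^\ast$ cannot be read from the equation one order at a time. The next result removes this difficulty. We call \emph{unit} a power series in some variables $Y_j$, with coefficients in $\R[[p]]$, that equals $1$ at $Y=0$. A unit can be evaluated at any series of positive order.

\begin{theorem}\label{normal}
For every rational family there is a finite list of positive Puiseux series $v_j$, with orders $\gamma_j\in(0,1]$, that has the following properties.
\begin{enumerate}
 \item The list consists of the components of $y^\ast$ of finite positive order, each divided by an integer power of $p$, and possibly of auxiliary series of order $1$. Auxiliary series occur only if some component of $y^\ast$ has order $0$.
 \item For each $i$ with $\gamma_i<1$ there is an identity
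 \begin{equation}\label{nf}
  v_i^{h_i}\Bigl(u_i+\frac{d_i}{v_i}\Bigr)=\sum_{j\in D_i}c_{ij}v_ju_{ij},\qquad h_i\in\{1,2\},
 \end{equation}
 with $c_{ij},d_i\in\R((p))$, $c_{ij}>0$ and $\ord d_i>\gamma_i$. Here $u_i$ is a unit in $v_i$, and $u_{ij}$ is a unit in $v_i$ and in those $v_l$, $l\in D_i$, for which $\ord(c_{il}v_l)\le\ord(c_{ij}v_j)$.
 \item In the graph with edges $i\to j$ for $j\in D_i$, every cycle contains an index with $h_i=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $y=y^\ast$, so that
\begin{equation}\label{opt}
 y_i=\sum_{j,k}b_{ijk}(y_j+y_k-y_jy_k).
\end{equation}
Let $U$, $J$, $Z$ be the sets of types for which $\ord y_i$ is zero, finite and positive, or infinite. For $i\in J$, let $z_i$ be the sum of the terms in \eqref{opt} with $j\in U$ or $k\in U$. Since $y_j+y_k-y_jy_k$ lies between $\max(y_j,y_k)$ and $1$, the series $z_i$ is either zero or positive of positive integer order. We regard the nonzero $z_i$ as additional variables, which have no equation of their own. We are left with
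\begin{equation}\label{red}
 \Psi_i:=z_i+\sum_{j,k\notin U}b_{ijk}(y_j+y_k-y_jy_k)-y_i=0,\qquad i\in J,
\end{equation}
where $y_j=0$ for $j\in Z$.

We claim that the Jacobian $M-I$ of \eqref{red} with respect to $(y_j)_{j\in J}$ is nonsingular. Fix a small $p>0$. We have $M\ge0$ and
\[
 y_i-(My)_i=z_i+\sum_{j,k\in J}b_{ijk}y_jy_k\ge0 .
\]
Hence the matrix $(M_{ij}y_j/y_i)$ is substochastic. If $I-M$ were singular, there would be a closed irreducible class $C$ on which the right-hand side vanishes. Each splitting of a type in $C$ would then have at most one child outside $Z$, and that child would lie in $C$. So the restriction of $M$ to $C$ would be substochastic and irreducible with spectral radius one, hence stochastic. Every individual in $C$ would have a child in $C$, giving $y_i=1$ on $C$. This contradicts $C\subseteq J$.

Now divide each variable by a nonnegative integer power of $p$, so that its order lies in $(0,1]$. Call the resulting series $v_j$, and regard the $\Psi_i$ as polynomials in corresponding indeterminates $Y_j$. Let $\cP$ be the set of products $cu$, where $c\in\R((p))$, $c\ge0$, and $u$ is a unit. This set is closed under sums, since $c/(c+c')\in\R[[p]]$ for positive $c,c'$. It is also closed under products, under quotients by nonzero elements, and under substitution of series over $\R[[p]]$ that vanish at $Y=0$. By inspection of \eqref{red},
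\begin{equation}\label{inv}
 \Psi_i(0)=0,\qquad \partial_j\Psi_i\in\cP\quad(j\ne i),\qquad -\partial_j\partial_l\Psi_i\in\cP\quad(\text{all }j,l).
\end{equation}
We shall eliminate variables while preserving \eqref{inv} and the nonsingularity of the Jacobian.

Assume \eqref{inv}. We integrate first in $Y_i$, and then in the other variables one at a time. This gives
\begin{equation}\label{expand}
 \Psi_i=-\delta_iY_i-q_iY_i^2u_i+\sum_{j\ne i}c_{ij}Y_ju_{ij},
\end{equation}
with $\delta_i,q_i,c_{ij}\in\R((p))$ and $q_i,c_{ij}\ge0$. The unit $u_i$ involves only $Y_i$. The unit $u_{ij}$ involves only $Y_i$, $Y_j$ and the variables treated before $Y_j$. We treat the variables in increasing order of $\ord(c_{ij}v_j)$, where $c_{ij}=\partial_j\Psi_i(0)$.

Call an index $k$ \emph{linear} if $\delta_k>0$ and $\ord(q_kv_k)>\ord\delta_k$. For such $k$, the equation $\Psi_k(v)=0$ gives $\ord(c_{kj}v_j)\ge\ord(\delta_kv_k)$ for every $j\neq k$. Since all $\gamma_j$ lie in $(0,1]$, the orders of $q_k$ and of the $c_{kj}$ exceed $\ord\delta_k-1$. They are integers or infinite, so they are at least $\ord\delta_k$. Therefore $\Psi_k/\delta_k$ has coefficients in $\R[[p]]$, and $-\partial_k\Psi_k/\delta_k$ is a unit. By the formal implicit function theorem, $\Psi_k=0$ is equivalent to $Y_k=\psi$, where $\psi$ is a series over $\R[[p]]$ in the other variables and $\psi(0)=0$.

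For a series $\Phi$, put
\[
 T_{jl}\Phi:=\partial_j\partial_l\Phi+\partial_j\partial_k\Phi\,\partial_l\psi+\partial_k\partial_l\Phi\,\partial_j\psi+\partial_k^2\Phi\,\partial_j\psi\,\partial_l\psi,
\]
evaluated at $Y_k=\psi$. Implicit differentiation gives
\[
 \partial_j\psi=\frac{\partial_j\Psi_k}{-\partial_k\Psi_k}\in\cP,\qquad
 -\partial_j\partial_l\psi=\frac{-T_{jl}\Psi_k}{-\partial_k\Psi_k}\in\cP .
\]
After the substitution $Y_k=\psi$, the first and second derivatives of $\Psi_i$, $i\ne k$, become $\partial_j\Psi_i+\partial_k\Psi_i\,\partial_j\psi$ and $T_{jl}\Psi_i+\partial_k\Psi_i\,\partial_j\partial_l\psi$. Hence \eqref{inv} still holds. The new Jacobian is a Schur complement of the old one, so it is nonsingular.

We repeat this step until no linear index is left. For each eliminated index $k$ we keep the equation \eqref{expand} that it had when it was eliminated. After division by $\delta_k$, it has the form \eqref{nf} with $h_k=1$ and $d_k=0$. It involves no index eliminated earlier, so no cycle consists of eliminated indices only.

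Finally, let $i$ be a remaining index with $\gamma_i<1$. From $\Psi_i(v)=0$ we get $\delta_i+q_iv_iu_i\ge0$. If $q_i=0$, then $\delta_i=0$, since $i$ is not linear. Then all $c_{ij}$ vanish, so $\Psi_i$ is identically zero, against the nonsingularity of the Jacobian. Thus $q_i>0$. The orders of $\delta_i$ and $q_iv_i$ differ, because $\gamma_i$ is not an integer. If that of $\delta_i$ were smaller, we would have $\delta_i>0$ and $i$ would be linear. Hence $\ord(\delta_i/q_i)>\gamma_i$, and division by $q_i$ gives \eqref{nf} with $h_i=2$.
\end{proof}

\section{On the signs in the expansion}\label{sec:signs}

The two moves \eqref{moves} reflect the structure of \eqref{nf}. The first corresponds to the exponent $h_i=2$, and the second to a term on the right that is smaller than the leading one by a factor $p^\beta$. The following theorem, applied at both endpoints, proves that statement 2 of Theorem~\ref{main} implies statement 3.

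\begin{theorem}\label{necessity}
For every rational family, the expansion at $0$ of each component of $y^\ast$ is zero or admissible.
\end{theorem}
\begin{proof}
Positive series of integer order are admissible, and multiplication by an integer power of $p$ has no effect on admissibility. So it is enough to consider the series $v_j$ of Theorem~\ref{normal}. Take a common denominator $m$ for all of them, and let $\hat v_j$ be $v_j$ divided by its leading term.

Suppose that the claim fails. Choose an index $i_0$ and a $\gamma_{i_0}$-closed set $A$ such that the first exponent $\nu$ of $\hat v_{i_0}$ outside $A$ has a negative coefficient, with $\nu$ as small as possible over all such choices.

Dividing \eqref{nf} by its leading term, we obtain
\begin{equation}\label{nf2}
 \hat v_i^{\,h_i}\Bigl(u_i+\frac{d_i}{v_i}\Bigr)=\sum_{j\in D_i}t_{ij}u_{ij},\qquad t_{ij}:=P_{ij}\,p^{\beta_{ij}}\hat v_j .
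\end{equation}
Here the $P_{ij}$ are positive real numbers, $\beta_{ij}\ge0$, and a factor in $1+p\R[[p]]$ has been absorbed in $u_{ij}$. We have
\begin{equation}\label{orders}
 \sum_{j:\,\beta_{ij}=0}P_{ij}=1,\qquad \gamma_j\equiv h_i\gamma_i+\beta_{ij}.
\end{equation}
Let $S$ be the set of indices reachable from $i_0$ along edges with $\beta_{ij}=0$. By \eqref{orders}, the set $A$ is $\gamma_i$-closed for all $i\in S$. As $A\ne\Lambda$, none of these $\gamma_i$ is an integer, so \eqref{nf2} holds for all $i\in S$. Moreover, if $i\in S$ and $\beta_{ij}\in A$, then $A_{\beta_{ij}}$ is $\gamma_j$-closed.

Let $\mu$ be the smallest exponent outside $A$ that occurs in one of the series $\hat v_i$, $t_{ij}$ with $i\in S$, $j\in D_i$. Then $\mu\le\nu<1$. We compare the coefficients of $p^\mu$ in \eqref{nf2}, for $i\in S$.

We first show that $t_{ij}(u_{ij}-1)$ has no term in $p^\mu$. This is clear if $\beta:=\beta_{ij}\ge\mu$, so let $\beta<\mu$. Then $\beta\in A$. Let $v_l$ be one of the series on which $u_{ij}$ depends. Put $\beta'=0$ if $l=i$, and $\beta'=\beta_{il}$ otherwise. Then $\beta'\le\beta$, so $\beta'\in A$, and $A_{\beta'}$ is $\gamma_l$-closed. By the choice of $\mu$, the exponents of $\hat v_l$ smaller than $\mu-\beta'$ lie in $A_{\beta'}$. The positive number $\gamma_l$ lies in $A_{\beta'}$ by (C2). By (C1) and Lemma~\ref{closed}, all exponents of $v_l$ not exceeding $\mu-\beta$ lie in $A_{\beta'}\subseteq A_\beta$. The same then holds for $u_{ij}-1$, which has positive order. Since the exponents of $\hat v_j$ smaller than $\mu-\beta$ lie in $A_\beta$, all exponents of $t_{ij}(u_{ij}-1)$ not exceeding $\mu$ lie in $\beta+A_\beta\subseteq A$. None of them equals $\mu$.

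On the left of \eqref{nf2}, the order of $d_i/v_i$, if finite, is positive and congruent to $-\gamma_i$. It belongs to $A$ by (C2). As above, all exponents of $u_i+d_i/v_i-1$ not exceeding $\mu$ are positive and lie in $A$. By (C1), the coefficient of $p^\mu$ on the left is therefore $h_i\lambda_i$, where $\lambda_i$ is the coefficient of $p^\mu$ in $\hat v_i$. We have shown that
\begin{equation}\label{linear}
 h_i\lambda_i-\sum_{j:\,\beta_{ij}=0}P_{ij}\lambda_j=\sum_{j:\,\beta_{ij}>0}[p^\mu]\,t_{ij},\qquad i\in S .
\end{equation}

Every term on the right is nonnegative. This is clear if $\beta_{ij}\ge\mu$. If $0<\beta_{ij}<\mu$ and the term is nonzero, then $\mu-\beta_{ij}$ is the first exponent of $\hat v_j$ outside the $\gamma_j$-closed set $A_{\beta_{ij}}$. It is smaller than $\nu$, so its coefficient is positive by the minimality of $\nu$.

Let $W$ be the matrix indexed by $S$ with entries $P_{ij}/h_i$ where $\beta_{ij}=0$, and zero elsewhere. It is substochastic, and every cycle meets a row with sum $1/2$. Hence $\rho(W)<1$. The terms on the right of \eqref{linear} cannot all vanish, for then all $\lambda_i$ would vanish too, against the definition of $\mu$. The row $i_0$ of $(I-W)^{-1}$ is positive, so $\lambda_{i_0}>0$. Thus $\hat v_{i_0}$ has a positive coefficient at an exponent $\mu\le\nu$ outside $A$, a contradiction.
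\end{proof}

\section{Building families from identities}\label{sec:schemes}

By Lemma~\ref{minimal}, to realize a function it is enough to include it in a suitable finite system of identities. Let $\cF$ be the set of real rational functions that are finite and positive on $(0,1)$.

A \emph{scheme} is a finite list of Nash functions $(0,1)\to(0,1)$, called members, with two properties. First, each member that is not rational is expressed as a convex combination, with weights in $\cF$, of products of members. Single members and the empty product $1$ count as products. Second, by following these expressions one can reach a rational member from every member.

Let $\cE$ be the set of all members of schemes, and put
\[
 \cS:=\{1-x:\ x\in\cE\},\qquad \cC:=\{w:\ rw\in\cS\text{ for some }r\in\cF\}.
\]
Schemes can be joined, so $\cE$ is closed under products and under convex combinations with weights in $\cF$. For $\cS$, products are replaced by the operation $y\vee y':=y+y'-yy'$, and the empty product by $0$.

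\begin{theorem}\label{assembly}
Suppose that $x_1$ and $x_2:=\frac12-\frac14x_1$ belong to $\cE$. Then $x_1=x_1^\ast$ for a rational family with $R$ irreducible and $x^\ast>0$ on $(0,1)$.
\end{theorem}
\begin{proof}
Take a scheme containing $x_1$ and $x_2$. Adding partial products as members, we may assume that no product has more than two factors. For each rational member $r$, set
\[
 \varepsilon=\frac{1-r}{10},\qquad \alpha=\frac{r(1-r)-\varepsilon r(2-5r)}{1-r^2},\qquad \alpha'=\frac{1-r-\varepsilon(5-2r)}{1-r^2}.
\]
These functions lie in $\cF$, and $\alpha+\alpha'+5\varepsilon=1$. Since $x_1+4x_2=2$, we have
\begin{equation}\label{rat}
 r=\alpha+\alpha'r^2+\varepsilon\,rx_1+4\varepsilon\,rx_2 .
\end{equation}
Taking \eqref{rat} as the equation of $r$, the vector $x$ of all members solves a system $x=a+Lx+b(x,x)$, with coefficients in $\cF\cup\{0\}$, which $e$ solves as well.

From every index there is a path to a rational member, and from there an edge of $b$ leads to the index $1$. In particular $\rho(L)<1$. Multiplying by $(I-L)^{-1}$, we get an equation of the form \eqref{qve} in which every type leads to type $1$. We keep only the types reachable from type $1$. Then $R$ is irreducible, and $x=x^\ast$ by Lemma~\ref{minimal}.
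\end{proof}

We call \emph{radical} a positive function $\sigma$ such that $\sigma^n\in\cF$ for some integer $n\ge1$.

\begin{lemma}\label{ops}
\begin{enumerate}
 \item The set $\cC$ contains $\cF$, and is closed under sums and under multiplication by elements of $\cF$. If $w\in\cC$, then $\sqrt w\in\cC$ and $w/(1+w)\in\cS$.
 \item Let $\sigma$ be a radical, and let $r_-<\sigma<r_+$ with $r_\pm\in\cF$. Then $Y:=(\sigma-r_-)/(r_+-r_-)$ and $1-Y$ both belong to $\cE$.
 \item Every radical $\sigma$ belongs to $\cC$. So does $\sigma-r$, if $r\in\cF$ and $r<\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $rw,r'w'\in\cS$, then $\frac{rr'}{r+r'}(w+w')$ is a convex combination of them. The other claims in the first sentence are immediate. For $y\in\cS$ and $r\in\cF$, the functions $v=\sqrt y$ and $v'=ry/(1+ry)$ satisfy
\[
 v=\tfrac12(v\vee v)+\tfrac12y,\qquad v'=\frac r{1+r}\,(v'\vee y),
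\]
so they lie in $\cS$. The second identity gives $w/(1+w)\in\cS$. If $rw\in\cS$, then $y=r^2w/(1+r)^2$ is a convex combination of $rw$ and $0$, and the first identity gives $\sqrt w\in\cC$.

2. Choose $k<l$ such that $\sigma^{2^l-2^k}\in\cF$. For $0\le j\le l$, put
\[
 Y_j=\frac{\sigma^{2^j}-r_-^{2^j}}{r_+^{2^j}-r_-^{2^j}},\qquad \vartheta_j=\frac{r_+^{2^j}-r_-^{2^j}}{r_+^{2^j}+r_-^{2^j}}.
\]
These functions take values in $(0,1)$. For $j<l$ we have $Y_{j+1}=(1-\vartheta_j)Y_j+\vartheta_jY_j^2$, that is,
\[
 Y_j=\tfrac12Y_{j+1}+\tfrac12\vartheta_j\,(Y_j\vee Y_j)+\tfrac12(1-\vartheta_j)Y_j .
\]
From $\sigma^{2^l}=\sigma^{2^l-2^k}\sigma^{2^k}$ we get $Y_l=\alpha+\alpha'Y_k$, with $\alpha$ rational and $\alpha'\in\cF$. The inequalities $r_-<\sigma<r_+$ give $\alpha>0$ and $\alpha+\alpha'<1$. Hence $Y_l$ is a convex combination of $Y_k$ and the rational function $\alpha/(1-\alpha')$. This yields a scheme, and $1-Y=1-Y_0\in\cE$.

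The same result for $1/r_+<1/\sigma<1/r_-$ shows that $x:=Yr_+/\sigma\in\cE$. The identity
\[
 Y=\frac{r_-}{r_+}\,x+\Bigl(1-\frac{r_-}{r_+}\Bigr)xY
\]
then gives $Y\in\cE$.

3. Suitable $r_\pm$ always exist, among the positive multiples of integer powers of $p\bar p$. By part 2, $\sigma-r_-\in\cC$ for any choice of $r_-$, and $\sigma=(\sigma-r_-)+r_-$.
\end{proof}

\section{Functions with integer orders}\label{sec:integer}

The following theorem shows that no condition other than being a Nash function arises inside the interval.

\begin{theorem}\label{integer}
Every Nash function $g$ on $(0,1)$ with $0<\inf g\le\sup g<1$ belongs to $\cE$. Consequently, every positive Nash function with integer orders at both endpoints belongs to $\cC$.
\end{theorem}
\begin{proof}
For the second claim, multiply the function by an element of $\cF$ so that its infimum and supremum lie in $(0,1)$, and apply the first claim to its complement.

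For the first claim, let $m\ge3$ be a common denominator of the exponents of $g$ at both endpoints. Put
\[
 \tau=(p/\bar p)^{1/m},\qquad s=p+c\,(\bar p\tau-p/\tau),
\]
with a constant $c>0$. The derivative of $\bar p\tau-p/\tau$ tends to $+\infty$ at both endpoints, so $ds/dp>0$ on $(0,1)$ if $c$ is small. Near $0$, $s$ is an analytic function of $p^{1/m}$ with a simple zero. Near $1$, the same holds for $1-s$ and $\bar p^{1/m}$. Hence $g$ is an algebraic function of $s$ that is analytic on the closed interval $[0,1]$.

\emph{Suppose first that $g$ is a polynomial in $s$.} Then $g=\sum_{j=0}^{m-1}g_j\tau^j$, with $g_j\in\R[p,1/(p\bar p)]$. At each endpoint the orders of the nonzero summands are distinct modulo one. Since $g$ is bounded, the summands with $j\ge1$ tend to zero at both endpoints. Write each nonzero $g_j$ as $p^k\bar p^{\,l}$ times a polynomial that does not vanish at $0$ or $1$, and write that polynomial as a difference of two polynomials positive on $[0,1]$. We obtain
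\[
 g=g_0+\sum_i\pm\sigma_i,
\]
where the $\sigma_i$ are radicals that tend to zero at both endpoints.

For such a radical $\sigma$ and any $\varepsilon>0$, there are $r_\pm\in\cF$ with $r_-<\sigma<r_+$ and $r_+-r_-<\varepsilon$. Indeed, for $r_+$ we take a close polynomial approximation of $\sigma$ from above. For $r_-$ we take $(p\bar p)^k/\pi$, where $(p\bar p)^k/\sigma$ is continuous on $[0,1]$ and $\pi$ is a close polynomial approximation of it from above. Then $r_-$ is close to $\sigma$ on a given compact subinterval, and near the endpoints both are small.

With $Y$ as in Lemma~\ref{ops}, we have
\[
 \sigma=r_-+(r_+-r_-)Y,\qquad -\sigma=-r_++(r_+-r_-)(1-Y).
\]
Hence $g=r+\sum_i\varepsilon_ix_i$, where $r$ is rational, $x_i\in\cE$, $\varepsilon_i\in\cF$ and $\varepsilon_i<\varepsilon$. For small $\varepsilon$ we have $0<r<1-\sum_i\varepsilon_i$. So $g$ is a convex combination of the $x_i$ and a rational member, and $g\in\cE$.

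\emph{In the general case}, we first reduce to a simple root by the device of Tougeron's implicit function theorem \cite{Tou}. Let $P(s,X)$ be an irreducible real polynomial with $P(s,g)=0$. The analytic function $P_X(s,g)$ is not identically zero. Let $\Delta(s)$ be the monic polynomial whose roots are the zeros of $P_X(s,g)$ in $[0,1]$, with their multiplicities. By Hermite interpolation, there is a polynomial $\pi_0(s)$ such that $(g-\pi_0)/\Delta^2$ is analytic on $[0,1]$. Then $\Delta^2$ divides $P(s,\pi_0)$ and $\Delta$ divides $P_X(s,\pi_0)$. Therefore
\[
 Q(s,V):=P(s,\pi_0+\Delta V)/\Delta^2
\]
is a polynomial. It has the root $v=(g-\pi_0)/\Delta$, and $Q_V(s,v)=P_X(s,g)/\Delta$ has no zero in $[0,1]$.

Let $d\ge1$ be the degree of $Q$ in $V$, and let $\eta=2^{-d-3}$. For small $\varepsilon>0$, choose a polynomial $\chi(s)$ with $|1-\chi Q_V(s,v)|<\varepsilon$ on $[0,1]$. For small $\delta>0$, choose a polynomial $\pi_1(s)$ such that $x:=(v-\pi_1)/\delta$ satisfies $|x-\frac12|<\varepsilon$ on $[0,1]$. Then $x$ is a fixed point of
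\[
 \Phi(X):=X-\frac{\chi}{\delta}\,Q(s,\pi_1+\delta X)=x+\bigl(1-\chi Q_V(s,v)\bigr)(X-x)+O(\delta).
\]
This is a polynomial in $s$ and $X$, and the error term refers to its coefficients in $X$, uniformly in $s$. Taking first $\varepsilon$ and then $\delta$ small, we can write
\[
 \Phi(X)=\tfrac12-\eta+2\eta\sum_{k=0}^d\binom dk\phi_k(s)X^k(1-X)^{d-k},
\]
with polynomials $\phi_k$ that map $[0,1]$ into $(0,1)$. Setting $\bar x=1-x$, we get
\[
 x=\tfrac12-\eta+2\eta\sum_k\binom dk\phi_kx^k\bar x^{d-k},\qquad
 \bar x=\tfrac12-\eta+2\eta\sum_k\binom dk(1-\phi_k)x^k\bar x^{d-k}.
\]
By the polynomial case, $\phi_k$ and $1-\phi_k$ lie in $\cE$. The weights $2\eta\binom dk$ add up to $\frac14$, and $\frac12-\eta$ is $\frac34$ times a constant in $(0,1)$. So these two identities define a scheme, and $x,\bar x\in\cE$.

Finally, $g=\pi+\delta\Delta x$ with $\pi=\pi_0+\Delta\pi_1$. With $\zeta=2\delta\max_{[0,1]}|\Delta|$, this reads
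\[
 g=(1-3\zeta)\,\frac{\pi-\zeta}{1-3\zeta}+\zeta\,\bar x+2\zeta\,\frac{\zeta+\delta\Delta}{2\zeta}\,x .
\]
For small $\delta$, both fractions are polynomials in $s$ that map $[0,1]$ into $(0,1)$. Hence $g\in\cE$.
\end{proof}

\section{Prescribing the expansion at an endpoint}\label{sec:jets}

We now show that each of the conditions (C1)--(C3) corresponds to a way of producing a negative term.

\begin{theorem}\label{jets}
If the series \eqref{series} is admissible, there is $w_0\in\cC$ whose expansion at $0$ satisfies $\ord(w_0-w)>\gamma+1$.
\end{theorem}
\begin{proof}
Let $A$ be $\theta$-closed. Consider the $v\in\cC\cup\{0\}$ such that all exponents of $p^{-\theta}v$ lie in $A$, and discard from $p^{-\theta}v$ the terms with exponent greater than one. The resulting sums form a convex cone $K(\theta,A)$ in a finite-dimensional space. Let $\overline K(\theta,A)$ be its closure. All the series below are truncated in this way.

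By Lemma~\ref{ops}, $K(\theta,A)$ contains $p^\nu$ for all $\nu\in A$. Moreover, the square root of an element of $K(2\theta,A)$ with positive constant term lies in $K(\theta,A)$, and by continuity the same holds for the closures.

Call a positive $\nu\in A$ \emph{free} for $(\theta,A)$ if $-p^\nu\in\overline K(\theta,A)$. Every $\nu>1$ is trivially free. Terms with free exponents may be deleted from an element of $\overline K(\theta,A)$ without leaving this cone. We prove four claims, in which $\lambda$ and $\eta$ are positive constants and we may assume $\nu\le1$.

\emph{(a) A sum $\nu=\alpha+\alpha'$ of two positive elements of $A$ is free.} We use downward induction on $\nu$. If $\alpha=\alpha'$, the cone contains
\[
 \sqrt{1+\lambda p^\alpha}=1+\tfrac12\lambda p^\alpha-\tfrac18\lambda^2p^\nu+\cdots .
\]
The omitted exponents are free by induction. We delete those terms, divide by $\lambda^2$, and let $\lambda\to\infty$.

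If $\alpha<\alpha'$, we expand $\sqrt{1+\eta p^\alpha+\lambda p^{\alpha'}}$ in powers of $\lambda$. The terms containing $\lambda^k$ with $k\ge2$ have exponents at least $2\alpha'>\nu$, which are free by induction. We delete them, divide by $\lambda$ and let $\lambda\to\infty$. This shows that
\[
 p^{\alpha'}(1+\eta p^\alpha)^{-1/2}=p^{\alpha'}-\tfrac12\eta p^\nu+\cdots
\]
lies in $\overline K(\theta,A)$. We delete the omitted terms, divide by $\eta$ and let $\eta\to\infty$.

\emph{(b) A positive $\nu\equiv\pm\theta$ is free.} It suffices to show that $1-\lambda p^\nu\in\overline K(\theta,A)$ for all $\lambda$. If $\nu\equiv\theta$, Lemma~\ref{ops} shows that $\lambda p^\nu/(1+\lambda p^\nu)\in\cC$. Multiplying by $p^{\theta-\nu}/\lambda\in\cF$, we get $p^\theta/(1+\lambda p^\nu)\in\cC$. We then delete the terms in $p^{2\nu},p^{3\nu},\dots$ by (a).

If $\nu\equiv-\theta$, then $r=\lambda p^{\theta+\nu}/(1+Mp^2)$ lies in $\cF$, and $r<p^\theta$ on $(0,1)$ for a large constant $M$. So $p^\theta-r\in\cC$, and this gives $1-\lambda p^\nu$.

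\emph{(c) If $\theta$ is an integer, every positive $\nu\in\Lambda$ is free.} For large $M$ the function $1-\lambda p^\nu+Mp^2$ is positive on $[0,1]$. It belongs to $\cC$ by Theorem~\ref{integer}, and so does its product with $p^\theta$.

\emph{(d) If $\nu$ is free for $(2\theta,A)$, it is free for $(\theta,A)$. If $\beta\in A$ and $\nu$ is free for $(\theta+\beta,A_\beta)$, then $\beta+\nu$ is free for $(\theta,A)$.} In the first case, $\sqrt{1-\lambda p^\nu}\in\overline K(\theta,A)$. By (a), also $1-\frac12\lambda p^\nu\in\overline K(\theta,A)$, for all $\lambda$. In the second case, multiplication by $p^\beta$ maps $K(\theta+\beta,A_\beta)$ into $K(\theta,A)$.

Now let $B$ be the smallest $\gamma$-closed set containing $\{\nu:c_\nu>0\}$. By Lemma~\ref{closed}, it contains all the relative exponents of $w$. Put
\[
 B':=\{\nu\in B:\ c_\nu>0\text{ or $\nu$ is free for }(\gamma,B)\}.
\]
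We check that $B'$ is $\gamma$-closed. A sequence of moves from $(\gamma,B')$ to $(\theta,B'_\beta)$ also leads from $(\gamma,B)$ to $(\theta,B_\beta)$. Let $\nu>0$ be a number that (C1), (C2) or (C3) requires to lie in $B'_\beta$. By (a), (b) or (c), it is free for $(\theta,B_\beta)$. By (d), $\beta+\nu$ is free for $(\gamma,B)$. Hence $\nu\in B'_\beta$, as required.

By minimality, $B'=B$. Thus $c_\nu>0$ for each $\nu\in B$ that is not free, and so the truncation of $p^{-\gamma}w$ is an interior point of $\overline K(\gamma,B)$. A convex set in a finite-dimensional space has the same interior as its closure. Hence the truncation belongs to $K(\gamma,B)$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Let $f$ satisfy statement 3, and put $x_1=1-f$. By Theorem~\ref{integer}, $\frac12-\frac14x_1\in\cE$. By Theorem~\ref{assembly}, it remains to show that $x_1\in\cE$. Recall that admissibility depends only on the terms with relative exponent less than one.

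Suppose that $f\to1$ at $0$, say $x_1\sim cp^{\gamma'}$ with $\gamma'>0$. Let $\sigma=\delta p^{-\gamma'}\bar p^{\,k}$ and $\tilde f=f-\sigma x_1$. If the integer $k$ is large and $\delta>0$ is small, then $0<\tilde f<1$, the limit of $\tilde f$ at $0$ lies in $(0,1)$, and $\tilde f=f\cdot(1+o(\bar p))$ at $1$. So $\tilde f$ satisfies statement 3. Moreover $x_1=(1-\tilde f)/(1+\sigma)$, and $1/(1+\sigma)\in\cE$ by Lemma~\ref{ops}. Since $\cE$ is closed under products, we may replace $f$ by $\tilde f$. After doing the same at the other endpoint, we may assume that $\sup f<1$.

Put $w=f/(1-f)$. By Lemma~\ref{ops}, it is enough to prove that $w\in\cC$. The expansions of $w$ are admissible. Indeed, at an endpoint where $f$ has order $\gamma>0$, we have $w=f+f^2+\cdots$. Every $\gamma$-closed set $A$ contains $\gamma$ and is closed under addition. Hence $f$ and $w$ have the same first relative exponent outside $A$, with the same coefficient.

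Suppose that the order $\gamma$ of $w$ at $0$ is not an integer, and let $n=\lceil\gamma\rceil$. By Lemma~\ref{closed}, $w-p^n$ is admissible at $0$. Theorem~\ref{jets} gives $w_0\in\cC$ with $w_0=w-p^n+o(p^{\gamma+1})$. In particular $w_0<w$ on some interval $(0,p_0]$. Set
\[
 \tilde w=w-\frac{w_0}{1+Mp^2\bar p^{\,-k}} .
\]
If the integer $k$ is large, then $\tilde w=w\cdot(1+o(\bar p))$ at $1$. If $M$ is also large, then $\tilde w$ is positive on $[p_0,1)$ as well as on $(0,p_0]$. Furthermore $\tilde w\sim p^n$ at $0$, and $w-\tilde w\in\cC$.

If necessary, we apply the same step to $\tilde w$ at the endpoint $1$. This does not change the order at $0$. What remains is a positive Nash function with integer orders at both endpoints, which lies in $\cC$ by Theorem~\ref{integer}. Thus $w$ is a sum of elements of $\cC$.
\end{proof}

\section{Critical exponents and examples}\label{sec:examples}

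For a rational number $\gamma>0$, let $L(\gamma)$ be the number of distinct values of $2^j\gamma$ modulo one, for $j\ge0$. The following result identifies the critical exponents that are possible in each dimension.

\begin{theorem}\label{exponents}
A rational family with $\ord y_1^\ast=\gamma$ has at least $L(\gamma)$ types. For every rational $\gamma>0$ there is such a family with exactly $L(\gamma)$ types, with $R$ irreducible and $x^\ast>0$ on $(0,1)$.
\end{theorem}
\begin{proof}
Start from type $1$ and follow edges with $\beta_{ij}=0$ in \eqref{nf2}, until an integer order is met. By \eqref{orders}, each step either preserves or doubles the order modulo one. By part 3 of Theorem~\ref{normal}, it cannot be preserved forever by steps with $h_i=1$. Hence each nonzero residue of the numbers $2^j\gamma$ is that of the order of some component of $y^\ast$. If the residue $0$ occurs, the path reaches a series $v_j$ of integer order. By part 1 of Theorem~\ref{normal}, some component of $y^\ast$ then has integer order. This proves the lower bound.

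Let $L=L(\gamma)$, and choose $0\le k<L$ such that $n:=(2^L-2^k)\gamma$ is an integer. Take an integer $n'\ge(2^L-1)\gamma$, and consider
\begin{align*}
 x_i&=\tfrac12x_i^2+\tfrac12x_{i+1}^2\qquad(1\le i<L),\\
 x_L&=\tfrac14(2-p^n-p^{n'})+\tfrac12x_L^2+\tfrac14p^nx_{k+1}^2+\tfrac14p^{n'}x_1^2 .
\end{align*}
For $p\in(0,1)$ we have $x^\ast>0$, the matrix $R$ is irreducible, and all its row sums exceed one. So $y=y^\ast$ is positive. It satisfies
\[
 y_i^2=y_{i+1}(2-y_{i+1})\quad(i<L),\qquad 2y_L^2=p^ny_{k+1}(2-y_{k+1})+p^{n'}y_1(2-y_1).
\]
With $g=\ord y_1$, we get $\ord y_i=2^{i-1}g$ and $2^Lg=\min(n+2^kg,\ n'+g)$. Hence $g=\gamma$.
\end{proof}

For instance, the exponent $1/3$ needs two types, $1/7$ needs three, and $1/5$ needs four. We turn to the second term of the expansion. Put $\kappa(\gamma):=\min_{j\ge0}\operatorname{dist}(2^j\gamma,\Z)$. This number vanishes exactly when $\gamma$ is dyadic.

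\begin{theorem}\label{gap}
If a rational family has $y_1^\ast=cp^\gamma(1-c'p^\beta+o(p^\beta))$ as $p\to0$, with $c,c',\beta,\gamma>0$, then $\beta\ge\kappa(\gamma)$. For every rational $\gamma>0$ that is not dyadic, equality holds for some family with $R$ irreducible on $(0,1)$.
\end{theorem}
\begin{proof}
We may assume that $\kappa=\kappa(\gamma)>0$. The set $\{0\}\cup\{\nu\in\Lambda:\nu\ge\kappa\}$ is $\gamma$-closed, since moves of depth zero give $\theta=2^j\gamma$ and moves of positive depth give the set $\Lambda$. The bound follows from Theorem~\ref{necessity}. By (C2), $\kappa$ belongs to every $\gamma$-closed set. Hence Theorem~\ref{main} applies to $f=p^\gamma(1-p^\kappa/2)$.
\end{proof}

Not every $\beta\ge\kappa(\gamma)$ is allowed. Consider $f=p^\gamma(1-p^\beta/2)$, with $\beta,\gamma$ positive and rational. By Theorem~\ref{main} and Lemma~\ref{closed}, this is the survival probability of a rational family exactly when $\beta$ lies in the smallest $\gamma$-closed set. In the two cases below, intervals are intersected with $\Lambda$.

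\begin{description}
 \item[$\gamma=1/3$.] Doubling gives $\theta=2/3$, so (C2) requires $1/3$. The second move with $1/3$ then gives $\theta=1$. The smallest closed set is $\{0\}\cup[1/3,\infty)$, and the condition is $\beta\ge1/3$.
 \item[$\gamma=1/7$.] Condition (C2) requires $1/7$, and it allows the moves
 \[
  \tfrac17\ \to\ \tfrac27\ \xrightarrow{+1/7}\ \tfrac37\ \to\ \tfrac67\ \xrightarrow{+1/7}\ 1 .
 \]
 Hence every closed set contains $A=\{0,1/7\}\cup[2/7,\infty)$. The set $A$ is itself closed. Indeed, at depths $0$ and $1/7$ the number $\theta$ is a noninteger multiple of $1/7$, and at larger depths the set is $\Lambda$. The condition is therefore $\beta=1/7$ or $\beta\ge2/7$.
\end{description}

On the other hand, $1-f$ has nonzero limits at both endpoints. So each of these functions $f$ is the \emph{extinction} probability of an irreducible rational family, whatever $\beta$ is.

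\section{Conclusions}\label{sec:conc}

We have characterized the survival probabilities of one-parameter rational families of irreducible supercritical MBTs with $x^\ast>0$. Besides analyticity and algebraicity, the only restriction is a finite sign test, and it matters only at an endpoint where the survival probability vanishes with an exponent that is not dyadic. Such exponents already occur with two types. They lie outside the range of the classical near-critical theory, which assumes an irreducible limit.

The construction in Theorem~\ref{main} uses real coefficients and gives no explicit bound on the number of types. At an interior phase transition, Theorem~\ref{necessity} applies on each side after an affine change of the parameter, but we have not determined which pairs of one-sided expansions can occur together. Families with several parameters are not treated here.

\end{document}
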